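# LOWER BOUNDS FOR THE NUMBER OF SOLUTIONS GENERATED BY THE SIMPLEX METHOD WITH ANY FAIR PIVOTING RULE

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\gamma/\delta$ be the ratio of the largest to the smallest positive element of the basic feasible solutions of an LP. Kitahara and Mizuno showed that the number of solutions generated by Dantzig's rule is at most nearly linear in $\gamma/\delta$, and that it can reach $\gamma/\delta$. We extend their lower bound, up to logarithmic factors, to every *fair* rule. Given two variables with equal reduced costs, a fair rule never favors, by more than a fixed factor in probability, one that has a larger index, no larger improvement, and no shorter edge direction. It is otherwise unrestricted. The class contains the minimum index rule, Random-Edge, and the Dantzig, best improvement, and steepest edge rules with minimum index or random tie-breaking. It also contains every randomized rule that treats equal reduced costs alike, and all mixtures of these rules.

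For each fixed factor and each $k\ge2$, we construct one nondegenerate LP with $O(k^2)$ variables and $\gamma/\delta=O(k^72^k)$. Every rule that is fair with this factor needs $k2^k$ iterations on it with probability at least $1-2^{-k}$. Hence no fair rule has a bound of the form $\mathrm{poly}(n)(\gamma/\delta)^s$ with $s<1$, where $n$ is the number of variables.

**Keywords:** Linear programming, simplex method, randomized pivoting rules, basic feasible solutions, Klee-Minty's LP

## 1. Introduction

Consider an LP (linear programming problem)

$$\max\ \mathbf c^\top\mathbf x\quad\text{subject to}\quad \mathbf{Ax}=\mathbf b,\ \mathbf x\ge\mathbf 0 \tag{1.1}$$

with $m$ equality constraints, $n$ variables, and an optimal solution. Suppose that the positive elements of all its BFSs (basic feasible solutions) lie between $\delta$ and $\gamma$, and put $\kappa=\gamma/\delta$. Building on Ye [13], Kitahara and Mizuno [7] prove that Dantzig's rule generates at most

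$$n\lceil m\kappa\log(m\kappa)\rceil \tag{1.2}$$

different BFSs. Related upper bounds are known for other rules [6, 12]. In [8, 9], Kitahara and Mizuno give a variant of Klee-Minty's LP [10] on which Dantzig's rule takes exactly $\kappa$ iterations.

All the reduced costs of that variant are $\pm1$, and its long path comes from breaking ties by the minimum index. With random tie-breaking, the same LP is solved in a polynomial expected number of iterations. So the example leaves open whether the factor $\kappa$ in (1.2) can be avoided by a better use of the same information. We show that it cannot, for a large class of rules.

At a nondegenerate BFS, a *candidate* is a nonbasic variable $i$ with reduced cost $\bar c_i>0$. Let $\mathbf d_i$ be its edge direction, with $i$-th element 1. Let $\Delta_i$ be its *improvement*, the increase of the objective value if it enters. A pivoting rule specifies the probability $P_i$ that $i$ enters, given the BFSs generated so far.

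**Definition 1.1.** A candidate $i$ *dominates* a candidate $i'$ if

$$i<i',\qquad \bar c_i=\bar c_{i'},\qquad \Delta_i\ge\Delta_{i'},\qquad \|\mathbf d_i\|_p\le\|\mathbf d_{i'}\|_p\ \text{ for all } 1\le p\le\infty .$$

For a positive integer $\beta$, a rule is *$\beta$-fair* if $P_{i'}\le\beta P_i$ whenever $i$ dominates $i'$.

A fair rule may read the whole LP, remember the whole run, and use unlimited computation. The following rules are 1-fair:

- the minimum index rule, and Random-Edge, which chooses a candidate uniformly;
- the Dantzig, best improvement, and $p$-norm steepest edge rules, with ties broken by the minimum index or uniformly at random;
- any rule that gives equal probabilities to candidates with equal reduced costs;
- any rule with $P_i$ proportional to a positive weight $\psi(\bar c_i,\Delta_i,\|\mathbf d_i\|_p)$ that is nondecreasing in its second argument and nonincreasing in its third;
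- any mixture of these rules, even with coefficients that depend on the history.

For a rule $\mathcal R$, let $M_{\mathcal R}(m,n,\delta,\gamma)$ be the supremum of the expected number of different BFSs that it generates. The supremum is over all initial BFSs and all LPs with at most $m$ constraints, at most $n$ variables, and positive BFS elements in $[\delta,\gamma]$. We prove that every $\beta$-fair rule satisfies

$$M_{\mathcal R}(m,n,\delta,\gamma)\ \ge\ \frac{m\kappa}{C\log^8\kappa}\qquad\text{if }\kappa\ge C\text{ and } n\ge m\ge C\log^2\kappa, \tag{1.3}$$

where $C$ depends only on $\beta$. In this range, Dantzig's rule is therefore optimal among fair rules up to a factor $n$ and logarithmic factors. In terms of $n$ alone, every fair rule needs $2^{\Omega(\sqrt n)}$ iterations in the worst case.

The classical examples for individual rules are unified by Amenta and Ziegler [1]. Disser and Mosis [4] give one family for all combinations of the Dantzig, minimum index, and best improvement rules. Black [2] gives one for all $p$-norm steepest edge rules. These bounds grow faster in $n$ than ours, but they concern much smaller classes. Disser, Loho, Maat, and Mosis [3] obtain $\Omega(2^{\sqrt N})$, for input size $N$, for deterministic memoryless rules that see only the rankings of the candidates by index, reduced cost, and improvement. Their class and ours are incomparable. Friedmann, Hansen, and Zwick [5] prove $2^{\Omega(n^{1/4})}$ for Random-Edge. To our knowledge, no earlier lower bound covers general randomized rules that use the numerical values of the reduced costs, or matches (1.2) in the exponent of $\kappa$ for such a class.

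Our construction starts from the variant in [8, 9]. The idea of delaying a random walk by gadgets that are repeatedly reset is from Matoušek and Szabó [11] and from [5]. Duplicating variables to weight random choices is also used in [5]. Controlling edge norms by one dominant coordinate follows [2].

We make no claim about rules that are not fair, such as Zadeh's rule, Random-Facet, or shadow vertex rules. Our LP is primal nondegenerate, but it has zero reduced costs and an unbounded feasible region.

## 2. A Variant of Klee-Minty's LP with Locks

Fix $\beta$ and $k\ge2$. Constants in $O(\cdot)$ depend only on $\beta$. Put

$$g=20\beta,\qquad \Lambda=gk,\qquad \ell_1=3\Lambda,\qquad \ell=30\beta\Lambda,\qquad W=(g+4)(\ell+3).$$

The variant in [9], with its right hand side multiplied by $R$, maximizes $\sum_jx_j$ over nonnegative variables subject to

$$x_j+y_j+x_{j-1}-y_{j-1}=2^{j-1}R\qquad(j=1,\dots,k),$$

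where $x_0=y_0=0$. We say that $x_j$ and $y_j$ have *level* $j$. For multipliers $\pi\in\{0,1\}^k$, with $\pi_{k+1}=0$, their reduced costs are

$$h_{x_j}=1-\pi_j-\pi_{j+1},\qquad h_{y_j}=\pi_{j+1}-\pi_j .$$

For a variable $z\in\{x_j,y_j\}$, put $D_z=1-h_z+\sum_{i<j}(1-\pi_i)$.

We attach *arms* to each of these $2k$ variables. Each arm $a$ has a set $Z_a$ of consecutive integers, called *stops*.

- A variable of level 1 has one K-arm, with stops $1,\dots,\ell_1+1$.
- A variable of higher level has $g+4$ arms. The $i$-th has stops $(i-1)(\ell+3)+1,\dots,i(\ell+3)-2$. The first $g$ are K-arms, the next two are L-arms, and the last two are S-arms.

All stops lie strictly between $0$ and $W$, and stops of different arms of one variable differ by at least 3. To an arm $a$ of $z$ we assign the affine function

$$f_a=\alpha_{a0}+\sum_{j=1}^k\alpha_{aj}\pi_j=\begin{cases}1-4D_z&\text{for a K-arm},\\ 2\pi_1-1&\text{for an L-arm},\\ 1-2\pi_1&\text{for an S-arm}.\end{cases}$$

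Put $R=2W+W\sum_a\sum_{j\ge1}|\alpha_{aj}|=O(k^3)$. Write $u_a=z+s_a$ for an arm $a$ of $z$. The basic LP, in which all variables are nonnegative, is

$$\begin{aligned}\max\quad&F=\sum_jx_j+\sum_a\alpha_{a0}s_a,\\ \text{subject to}\quad&x_j+y_j+x_{j-1}-y_{j-1}=2^{j-1}R+\sum_a\alpha_{aj}s_a&&\text{for all }j,\\ &s_a+\bar s_a=W&&\text{for all }a,\\ &u_a-v^+_{a\tau}+v^-_{a\tau}=\tau&&\text{for all }a\text{ and }\tau\in Z_a.\end{aligned}\tag{2.1}$$

The *lock* $z$ consists of $z$ and the variables of its arms. The variables $v^+_{a\tau}$ with $\tau<\max Z_a$ are *slow*, and all other variables are *fast*. An arm is called

- *low* if $s_a=0$ and $u_a\notin Z_a$;
- an *anchor* if $s_a=0$ and $u_a\in Z_a$;
- *pinned* if $s_a>0$ and $u_a\in Z_a$;
- *high* if $s_a=W$.

These four cases exclude one another. The *initial BFS* has $x_j=0$ for all $j$ and $s_a=0$ for all $a$.

**Lemma 2.1.** *The LP (2.1) has an optimal solution, and each BFS has the following properties.*

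1. *For each $j$, one of $x_j,y_j$ is less than $W$ and the other is greater than $W$. We call them, and their locks, small and large.*
2. *Each arm of a large lock is low or high.*
3. *A small lock $z$ either has $z=0$ or has exactly one anchor. Its other arms are low, pinned, or high.*
4. *The BFS is nondegenerate, and its elements are integers not exceeding $2^kR+W$.*

*Proof.* Put $\xi_j=\sum_a\alpha_{aj}s_a$, so that $\sum_j|\xi_j|\le R-2W$ at any feasible solution. Induction gives $x_j+y_j\le(2^j-1)R+\sum_{i\le j}|\xi_i|$. Using this for $j-1$ in the $j$-th constraint, we get

$$2W\le x_j+y_j\le2^kR. \tag{2.2}$$

In particular, $F$ is bounded.

The columns of $y_j,\bar s_a,v^+_{a\tau}$ form a basis. So the number of nonbasic variables is the number of stops, plus the number of arms, plus $k$.

At a BFS, at least one variable of each pair $v^\pm_{a\tau}$ is zero, because their columns are parallel. Beyond these zeros, an anchor contributes two zeros, and any other arm contributes at most one. The equation $z=0$ contributes one more. The sets $\{0\}$ and $Z_a$ are disjoint within a lock. Hence a lock contributes at most its number of arms plus one, and it reaches this number only if $z=0$ or it has an anchor. In that case $z<W$, which happens at most once per level by (2.2).

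Equality must therefore hold throughout the count. This gives properties 1–3 and nondegeneracy. The small variables and all $s_a$ are integers. The first $k$ constraints then determine the large variables successively as integers, and property 4 follows. □

## 3. The Simplex Method for the Variant

For a BFS, define $\pi_k,\dots,\pi_1$ in this order. Set $\pi_j=1-\pi_{j+1}$ if $x_j$ is large, and $\pi_j=\pi_{j+1}$ if $y_j$ is large. Then $h_z=0$ for a large variable, and $h_z=1-2\pi_j$ for the small variable of level $j$. We call $t=\sum_j2^{j-1}\pi_j$ the *counter*. It is 0 at the initial BFS. Multiplying the first $k$ constraints by $\pi$ gives, for all feasible solutions,

$$F=Rt+\sum_z\phi_z,\qquad \phi_z=h_zz+\sum_{a\text{ of }z}f_as_a. \tag{3.1}$$

The small lock of the least level with $\pi_j=0$ is *due*. Other small locks are *waiting* if $h_z=1$ and *resting* if $h_z=-1$. The due lock has $D_z=0$, and every other lock has $D_z\ge1$. Thus K-arms have $f_a=1$ in the due lock and $f_a\le-3$ elsewhere. An arm is *active* if $f_a=1$, and *inactive* otherwise.

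*Round $t$* consists of the iterations that start with counter $t$. It is *short* if $\pi_1=0$ and *long* if $\pi_1=1$. So S-arms are active in short rounds, and L-arms in long rounds. The due lock has level 1 exactly in short rounds.

For a small lock, put

$$H=h_z-\sum_{a\text{ pinned}}f_a .$$

Along the edge of a nonbasic variable, the other locks keep their $s_a$ and their small variables fixed. If a small $z$ moves, a pinned arm keeps $u_a$ fixed, while a low or high arm keeps $s_a$ fixed. By (3.1), the reduced costs are as follows, with $\tau=u_a$.

| Situation | Entering variable | Reduced cost |
|---|---|---|
| $a$ is low | $s_a$ | $f_a$ |
| $a$ is high | $\bar s_a$ | $-f_a$ |
| $a$ is pinned | $v^+_{a\tau}$; $v^-_{a\tau}$ | $f_a$; $-f_a$ |
| $z=0$ | $z$ | $H$ |
| $a$ is the anchor | $v^+_{a\tau}$; $v^-_{a\tau}$; $s_a$ | $H$; $-H$; $f_a-H$ |

All other nonbasic variables have reduced cost zero. A pivot is called slow or fast according to its entering variable. A lock *opens* when it changes from small to large.

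A BFS is *regular* if $s_a=0$ for every K-arm of every waiting or resting lock. A round is regular if its first BFS is. Put $N=(g+5)W$. For a fast variable $v$, put $B_v=4k$ if $v$ is some $\bar s_a$, and $B_v=g+2$ otherwise.

**Lemma 3.1.** *The pivots of (2.1) have the following properties.*

1. *Every pivot has a positive integer reduced cost and step length. A slow pivot has step length 1. If $s_a$ enters for a low arm with $u_a<\min Z_a$, the step length is $\min Z_a-u_a$.*
2. *The counter changes only when a lock opens. This requires that $h_z=1$ and that all slow variables of the lock are already positive. The counter then increases, and it increases by exactly 1 if the lock is due.*
3. *All BFSs of a regular round are regular. In such a round, slow candidates have reduced cost at most 3, a fast candidate $v$ has reduced cost at most $B_v$, and each lock makes at most $N$ pivots.*

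*Proof.* Integrality follows from Lemma 2.1 and the table. While the small variables stay below $W$, the large ones stay above $W$ by (2.2), so no variable of another lock can leave the basis. The two pivots in property 1 therefore end at the next stop.

After a lock opens, all its $v^+_{a\tau}$ are positive. A slow pivot does not open a lock, so its slow variables were already positive. A pinned arm would keep $z$ below $W$, so no arm was pinned and the reduced cost was $h_z$. Thus $\pi_j=0$ at the level $j$ of this lock. Opening complements $\pi_1,\dots,\pi_j$, which proves property 2.

At a regular BFS, a waiting or resting lock has $|H|\le3$. Its K-arms have $f_a\le-3$, so their variables $s_a$ are not candidates, and regularity persists. The due lock has $-g-1\le H\le3$. A large lock has $f_a\ge1-4k$. The table now gives the bounds on the reduced costs.

For a small lock, $\phi_z$ varies by less than $N$ before it opens, and each pivot of the lock raises $\phi_z$ by at least 1. A large lock makes at most one pivot per arm. □

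We modify (2.1) twice to create the required dominance relations.

First, put $r=\lceil2\beta(g+4)N/\Lambda\rceil=O(1)$. Replace every fast variable $v$, in the objective and in the constraints, by a sum of scaled nonnegative *copies*:

$$v=\sum_{\nu=1}^3\ \sum_{\mu=1}^{B_v}\ \sum_{i=1}^r\frac{\nu}{\mu}\,v_{\nu\mu i}. \tag{3.2}$$

At most one copy of a variable is positive at a BFS, so every BFS maps to a BFS of (2.1). A copy of a nonbasic variable has $\nu/\mu$ times its reduced cost and the same improvement. Copies of a basic variable are not candidates. We keep the terminology of (2.1). Number all the copies first, and then the slow variables in increasing order of level.

Second, let $Q$ be an integer upper bound on the 1-norms of the edge directions of all candidates after (3.2). We can take $Q=O(k^3)$. Indeed, along an edge of (2.1), the $s_a$ and the small variables move at rates at most 1, and only in one lock. The large variables then move at rates at most $2+\sum_j|\dot\xi_j|=O(k)$. After (3.2), each of the $O(k^2)$ basic variables moves at rate $O(k)$.

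Let $j(a)$ be the level of the arm $a$. Add a variable $w\ge0$, with the last index, and the constraint

$$w=Q(kF+\eta)+w_0,\qquad \eta=\sum_aj(a)\bigl(v^+_{a,\min Z_a}-v^+_{a,\max Z_a}\bigr), \tag{3.3}$$

where $w_0=Qk(1+W\sum_a|\alpha_{a0}|)$. Call the resulting problem $\mathrm{LP}(k)$. Its initial BFS is the one above, with any choice of positive copies.

**Lemma 3.2.** *The problem $\mathrm{LP}(k)$ is nondegenerate and has $O(k^2)$ variables and $\gamma/\delta=O(k^72^k)$. The constraint (3.3) changes no pivot that can be reached from the initial BFS. At a regular BFS, the following hold.*

1. *If a fast candidate has improvement at least that of a slow candidate, then $r$ of its copies dominate the slow candidate.*
2. *Of two slow candidates with reduced cost 1 and different levels, the one of lower level dominates the other.*

*Proof.* There are $O(k)$ variables $\bar s_a$, each with $O(k)$ copies. The other $O(k^2)$ variables have $O(1)$ copies each.

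Before (3.3) is added, every BFS is nondegenerate and has its positive elements between $1/3$ and $O(k^32^k)$. At such a BFS we have $0\le\eta=O(k^3)$, and hence $Qk\le w=O(k^72^k)$. So $w\ge0$ cuts only unbounded edges, and the new BFSs are nondegenerate.

On an unbounded edge, the two variables of one pair $v^\pm_{a\tau}$ increase together and $F$ is constant. If $w$ decreases there, its rate is $-Qj(a)$ per unit increase of the pair. The pair thus increases by an amount between 1 and $O(k^72^k)$ before the edge is cut. This proves the bound on $\gamma/\delta$. These edges have reduced cost zero, so the simplex method never uses them.

Along the edge of a candidate, the term of $a$ in $\eta$ is $j(a)$ times the value of $u_a-\min Z_a$ clipped to the interval $[0,\max Z_a-\min Z_a]$. In (2.1), the rate of $\eta$ is therefore $j$ for a slow pivot of level $j$, and lies in $[-k,0]$ for a fast pivot. Consequently, a candidate of $\mathrm{LP}(k)$ with reduced cost $\nu$ has

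$$\dot w=Q(k\nu+j)\ \text{ if it is slow of level }j,\qquad 0\le\dot w\le Qk\nu\ \text{ if it is a copy}.$$

If $i$ and $i'$ satisfy $0\le\dot w_i\le\dot w_{i'}-Q$, then for every $p$,

$$\|\mathbf d_i\|_p\le\dot w_i+Q\le\dot w_{i'}\le\|\mathbf d_{i'}\|_p .$$

For property 1, let the slow and fast candidates have reduced costs $\nu\le3$ and $\mu\le B_v$. The $r$ copies $v_{\nu\mu i}$ have reduced cost $\nu$ and satisfy all the conditions of Definition 1.1. Property 2 follows in the same way, since both improvements equal 1. □

The mechanism is as follows. A lock opens only after its arms have passed all their stops. The K-arms of the due lock pass theirs in parallel. In a waiting lock they remain at $s_a=0$, so their stops must be passed one after another as $z$ rises. In the next short round, two pinned S-arms make $H=-1$ and drive $z$ back to zero. The L-arms keep $H\le1$ while the S-arms return in a long round.

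**Theorem 3.1.** *There is a constant $C_0$, depending only on $\beta$, such that $\mathrm{LP}(k)$ has at most $C_0k^2$ variables and $\gamma/\delta\le C_0k^72^k$ for every $k\ge2$. If the simplex method with any $\beta$-fair rule starts from the initial BFS, then with probability at least $1-2^{-k}$,*

- *the counter takes all the values $0,1,\dots,2^k-1$ in this order;*
- *the number of iterations is at least $k2^k$.*

## 4. Proof of Theorem 3.1

The first assertion is part of Lemma 3.2. For the rest we use four more terms.

- A *unit* candidate or pivot is a slow one with reduced cost 1, and hence improvement 1.
- A lock is *settled* if it has no fast candidate.
- A slow candidate or pivot is *covered* by a lock if that lock has, at the same BFS, a fast candidate with at least the same improvement.
- An arm is *unfinished* if one of its slow variables is zero.

An unsettled lock covers every unit candidate. At a settled lock, no active arm is low and no inactive arm is pinned or high. A zero slow variable becomes positive only by entering the basis.

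**Lemma 4.1.** *At each iteration, let two disjoint sets of candidates be determined by the history. Suppose that the second is chosen with probability at most $\rho$ times that of the first. Let $X$ and $Y$ count the choices from the first and second sets. With probability at least $1-2^{-\Lambda}$, at all times*

$$Y\le2\rho X+\max\{1,2\rho\}\Lambda .$$

*Proof.* If $\rho\le1/2$, then $2^Y(1-\rho)^X$ is a nonnegative supermartingale, and $1-\rho\ge4^{-\rho}$. If $\rho\ge1/2$, then $(1+1/(2\rho))^Y2^{-X}$ is one, and $1+1/(2\rho)\ge2^{1/(2\rho)}$. In either case, the maximal inequality shows that it reaches $2^\Lambda$ with probability at most $2^{-\Lambda}$. □

**Lemma 4.2.** *In any round $t\le2^k-2$, the due lock has an arm $a$, depending on the run, with the following property. Whenever the lock is settled, it has a unit candidate on $a$ or on an S-arm. The number of unit pivots made on these arms at such BFSs is at most $\ell_1$ in a short round and at most $3\ell$ in a long round.*

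*Proof.* In a short round, the lock has one arm and $\phi_z=u_a$. So $u_a$ increases at each of its pivots, and there are at most $\ell_1$ slow pivots. If the arm is low, then $s_a$ is a fast candidate. If it is high, then $z$ is one. Otherwise some $v^+_{a\tau}$ has reduced cost 1, and it is slow if the lock is settled.

In a long round, the K- and L-arms are active. Suppose that the lock is settled, so that only active arms can be pinned.

- If some arm is pinned, then $H\le0$ and $z$ lies below the stops of the S-arms. An active anchor would have $f_a-H>0$. Hence $z=0$, every active arm is pinned or high, and each pinned arm has a unit candidate.
- If no arm is pinned, then $H=1$. Hence $z\ne0$, the anchor has a unit candidate, and every active arm other than the anchor is high.

Thus every active arm that is not high has a unit candidate. If all active arms are high, an S-arm has one. A high active arm stays high during the round. So we take for $a$ an active arm that becomes high last, or never.

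It remains to show that no $u_a$ decreases after the first settled BFS. While some arm is pinned, we have $z=0$, and the only candidates move pinned arms upward until they are high. Once no arm is pinned, $H=1$ and at most one active arm is not high. This arm remains the anchor until it passes its last stop, after which it can only become high. So no arm is pinned again, and every candidate raises $z$ or that arm.

Each slow variable therefore enters at most once from the first settled BFS on. The three arms in question have $3\ell$ slow variables. □

**Lemma 4.3.** *Consider a due or waiting lock of level at least 2 at a regular BFS. Suppose that some K-arm is unfinished, and that the two active arms among its L- and S-arms are unfinished. Then each of these two arms is low or pinned, and every slow candidate of the lock that is not unit is covered by the lock itself.*

*Proof.* Since a K-arm is unfinished, $z$ is at least 3 below all stops of the L- and S-arms. The two active arms are thus neither anchors nor high.

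If both are pinned, then $H\le1-2+2=1$, because at most two inactive arms can be pinned. In this case all slow candidates are unit. If one is low, its variable $s_a$ has improvement at least 3 by Lemma 3.1. Every slow candidate has improvement at most 3. □

**Lemma 4.4.** *With probability at least $1-2^{-k}$, the following hold in every regular round $t\le2^k-2$.*

(A) *For any two locks $z,z'$, possibly equal, at most $2\Lambda$ slow pivots of $z$ are covered by $z'$.*

(B) *A waiting lock makes at most $26\beta\Lambda$ unit pivots in a short round, and at most $18\beta\ell+8\beta\Lambda$ in a long round.*

*Proof.* We apply Lemma 4.1 separately for each $t$. Both sets of candidates are taken to be empty outside round $t$, and also if that round is not regular.

For (A), the first set consists of the copies of the fast candidates of $z'$. The second consists of the slow candidates of $z$ covered by $z'$. The second set has at most $g+4$ elements, and each is dominated by $r$ elements of the first. Fairness allows us to take $\rho=\beta(g+4)/r\le\Lambda/(2N)\le1/2$. Since $X\le N$, we get $Y\le2\Lambda$.

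For (B), fix a waiting lock $z$ and an arm $a$ of the due lock. Consider the iterations at which the due lock is settled and has a unit candidate on $a$ or on an S-arm. Those candidates form the first set, and the unit candidates of $z$ form the second. At other iterations both sets are empty.

The lock $z$ has at most three slow candidates, on its anchor and on its two active arms. Its level exceeds that of the due lock. By Lemma 3.2, we may take $\rho=3\beta$, which gives $Y\le6\beta(X+\Lambda)$.

Suppose that this inequality holds for every $a$, and choose $a$ as in Lemma 4.2. Then $Y$ counts all unit pivots of $z$ made while the due lock is settled, and $X\le\ell_1$ or $X\le3\ell$. By (A), at most $2\Lambda$ unit pivots of $z$ are made while the due lock is unsettled. This gives (B).

The total failure probability is at most $2^k\bigl(4k^2+2k(g+4)\bigr)2^{-gk}\le2^{-k}$. □

*Proof of Theorem 3.1.* Assume (A) and (B). We show by induction on $t\le2^k-2$ that round $t$ occurs, is regular, and starts as follows.

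(S) If it is short, the due lock has $z=0$ and $s_a=0$. Every waiting lock has $s_a=0$ on its S-arms, and at least $\ell$ slow variables of its K-arms are zero.

(L) If it is long, the due lock and all waiting locks have $z=0$, and $s_a=0$ on their K- and L-arms.

This is true for $t=0$. Assume it for $t$.

**Step 1: No waiting lock opens.** Let $z$ be a waiting lock.

Suppose that the round is short. By (S), all slow variables of the S-arms of $z$ start at zero, so Lemma 4.3 applies before each of its first $\ell$ slow pivots. By (A), at most $2\Lambda$ of these pivots are not unit. By (B), the lock then makes at most $28\beta\Lambda<\ell$ slow pivots. Hence the hypotheses of Lemma 4.3 hold throughout the round, and the lock does not open.

Suppose that the round is long. Consider the part of the round in which $z$ has made fewer than $g\ell$ slow pivots. By (L), some K-arm is unfinished in this part, so no S-arm is an anchor. Once $z$ is settled, its S-arms are low and remain low. From then on $H\le1$, and its slow pivots in this part are unit.

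Lemma 4.3 applies before each of the first $\ell$ slow pivots of $z$. Each of them is therefore either covered by $z$ or made while $z$ is settled. Since $2\Lambda<\ell$, (A) shows that the lock is settled by the time of its $\ell$-th slow pivot, if there is one. Thus all its slow pivots in this part that are not unit are covered, and there are at most $2\Lambda$ of them. By (B), the total number of its slow pivots is at most

$$18\beta\ell+10\beta\Lambda<19\beta\ell\le(g-1)\ell .$$

So this part is the whole round. At least $\ell$ slow variables of the K-arms remain zero, and the lock does not open.

By Lemma 4.2, the due lock always has a candidate. Hence the round ends with the opening of the due lock, and the counter becomes $t+1$.

**Step 2: Every lock is settled at some BFS of the round.** In a short round, the due lock makes $\ell_1=3\Lambda$ unit pivots. In a long round, it makes at least $\ell$ slow pivots. By (L), Lemma 4.3, and (A), at least $\ell-2\Lambda\ge3\Lambda$ of the first $\ell$ are unit.

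By (A), at most $2\Lambda$ of these unit pivots are made while a given lock is unsettled. This proves the claim.

**Step 3: The next round starts as required.** Once a large lock is settled, its K-arms are low, and they remain low. This applies to the lock that becomes small at the end of the round. Together with Lemma 3.1, it shows that the next round is regular.

Suppose that the round is short, and consider a waiting lock at a BFS where it is settled. By Step 1 and Lemma 4.3, its S-arms are pinned, and its L-arms are low. Hence $H=-1$, and $z=0$, because an anchor would have a fast candidate. The S-arms remain unfinished and pinned, so this state persists. These locks are exactly the due and waiting locks of round $t+1$, which proves (L).

Suppose that the round is long. By Steps 1 and 2, every waiting lock ends with low S-arms and with at least $\ell$ zero slow variables on its K-arms. A settled resting lock has $H\le-1$. Hence it has $z=0$ and all its inactive arms are low, and this state persists. Every due or waiting lock of round $t+1$ was waiting or resting in round $t$, and the lock of level 1 was resting. This proves (S).

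The induction is complete. Each round has at least $3\Lambda$ iterations, so the total is at least $3\Lambda(2^k-1)\ge k2^k$. □

## 5. Lower Bounds

We now pass from $\mathrm{LP}(k)$ to general parameters. Logarithms in this section have base 2.

**Theorem 5.1.** *For every $\beta$ there is a constant $C$ with the following property. If $\kappa=\gamma/\delta\ge C$ and $n\ge m\ge C\log^2\kappa$, then every $\beta$-fair rule $\mathcal R$ satisfies*

$$M_{\mathcal R}(m,n,\delta,\gamma)\ge\frac{m\kappa}{C\log^8\kappa}.$$

*The bound is attained on a nondegenerate LP that does not depend on $\mathcal R$.*

*Proof.* We may assume that $C_0\ge1$. Let $k$ be the largest integer with $C_0k^72^k\le\kappa$. For large $C$, we have

$$2\le k\le\log\kappa,\qquad m\ge C_0k^2,\qquad 2^k\ge\frac{\kappa}{2^8C_0k^7}.$$

Take the direct sum of $\lfloor m/(C_0k^2)\rfloor$ instances of $\mathrm{LP}(k)$, keeping the order of the variables within each. Scale the right hand side so that the smallest positive element of a BFS is $\delta$. The resulting LP has at most $m$ variables, and the elements of its BFSs are at most $\gamma$.

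Dominance within an instance is unchanged. The inequalities used in Lemma 4.4 hold at every iteration, whatever happens in the other instances. So Theorem 3.1 applies to the pivots of each instance separately. By nondegeneracy, the expected number of different BFSs is at least

$$\frac{m}{2C_0k^2}\cdot\frac12\,k2^k\ \ge\ \frac{m\kappa}{2^{10}C_0^2\log^8\kappa}.\qquad □$$

In the range of this theorem, the bound (1.2) for Dantzig's rule exceeds the worst case of any other fair rule by a factor of at most $O(n\log^8\kappa\,\log(m\kappa))$. In particular, its exponent of $\kappa$ is optimal.

**Corollary 5.1.** *Let $\mathcal R$ be a $\beta$-fair rule. There are no $s<1$ and polynomial $P$ such that*

$$M_{\mathcal R}(m,n,\delta,\gamma)\le P(m,n)\,(\gamma/\delta)^s$$

*for all values of the parameters.*

*Proof.* Take $m=n=\lceil C\log^2\kappa\rceil$ in Theorem 5.1, and let $\kappa\to\infty$. □

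**Corollary 5.2.** *For every $\beta$ and all large $n$, there is a nondegenerate LP with at most $n$ variables on which every $\beta$-fair rule needs $2^{\Omega(\sqrt n)}$ iterations with probability $1-2^{-\Omega(\sqrt n)}$.*

*Proof.* Take $k=\lfloor\sqrt{n/C_0}\rfloor$ in Theorem 3.1. □

Some restriction on the rule is necessary in Theorem 3.1, because $\mathrm{LP}(k)$ itself can be solved in $O(k^2)$ pivots. A small lock with $h_z=1$ always has a candidate, since $\phi_z$ is unbounded under the constraints of that lock alone. For $j=k,\dots,1$, if $\pi_j=0$, pivot only in the small lock of level $j$ until it opens. The counter then equals $2^k-1$, and no lock can open again. All the BFSs on this path are regular, so by Lemma 3.1 any continuation reaches the optimum within $3kN=O(k^2)$ pivots in total.
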